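# APPROXIMATING TSP ABOVE, AT, AND BELOW THE CORRELATION DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Gupta [*SIAM J. Comput.*, 41 (2012), pp. 587–617] studied the traveling salesman problem (TSP) on metrics that are low-dimensional only on average. For $n$-point metrics of bounded correlation dimension they gave an approximation scheme with running time $\exp(2^{O(\sqrt{\log n\log\log n})})$. For fixed $k$ and $\varepsilon$, we give a randomized $(1+\varepsilon)$-approximation for correlation dimension $k$ that runs in time $n^{O((\log\log n)^k)}$. It is a polynomial-time reduction to metric TSP on $O(\log n\,(\log\log n)^k)$ points. Conversely, for $k>\log_2 3$ and $0<\kappa<k$, approximating TSP on arbitrary $m$-point metrics reduces to correlation dimension $k$ in time $2^{O(m/\log^\kappa m)}$. Hence there is a randomized polynomial-time approximation scheme (PTAS) for every $k$ if and only if 3SAT with $s$ clauses has a randomized $2^{O(s/\log^c s)}$-time algorithm for every $c$.

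Correlation dimension corresponds to order 2 in a family of average dimensions of order $q\ge1$, and we treat the whole family. A bound $k$ on the dimension of any order $q>2$ gives a randomized PTAS. For $1<q<2$ it gives a randomized scheme with running time $\exp((\log n)^{1/(q-1)+o(1)})$. When $k>\log_23$, this exponent is optimal under the randomized Satisfiability Hypothesis, and the case $q=1$ is APX-hard.

**Key words.** traveling salesman problem, approximation schemes, correlation dimension, generalized dimensions, subexponential time

**AMS subject classifications.** 68W25, 68Q17, 28A80

## 1. Introduction.

This paper studies how much control over the *average* growth of a metric is needed to approximate the traveling salesman problem (TSP). The input is a finite metric $M=(V,d)$ with $n$ points and rational distances. We write $\mathsf{OPT}$ for the length of its shortest tour.

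On general metrics the problem is APX-hard [PY93]. It has a polynomial-time approximation scheme (PTAS) in Euclidean spaces of fixed dimension [Aro98, Mit99]. For bounded doubling dimension, Talwar [Tal04] gave a quasi-polynomial scheme, and Bartal, Gottlieb, and Krauthgamer [BGK16] gave a PTAS. These results constrain every ball of the metric, so one small dense cluster puts an instance outside their scope.

Chan and Gupta [CG12] proposed to constrain only the average ball. Their *correlation dimension* $\dim_C$ is at most a constant times the doubling dimension, but it can stay bounded in the presence of a hard instance on $\sqrt n$ points. For $\dim_C\le k$ they obtained a $(1+\varepsilon)$-approximation in time $\exp\{(\varepsilon^{-1}2^{\sqrt{\log n\log\log n}})^{4k}\}$, which is still the best published bound that we know of. They closed by asking whether this running time can be improved, and which other notions of dimension are useful.

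We address both questions. We make the running time almost polynomial, and we show that the remaining gap to a PTAS is a question about the complexity of 3SAT. We also show that bounding any slightly higher moment of the ball sizes does give a PTAS, while bounding a lower moment conditionally does not.

### 1.1. Our results and techniques.

For $N\subseteq V$, let $\mathbf B_N(x,r)=\{y\in N: d(x,y)\le r\}$. For $q>1$, the *dimension of order $q$*, written $\dim_q(M)$, is the least $k\ge 0$ such that

$$\Big(\frac1{|N|}\sum_{x\in N}|\mathbf B_N(x,Ks)|^{\,q-1}\Big)^{1/(q-1)}\le(2K)^k \tag{1.1}$$

for all $s>0$, all $s$-nets $N$, and all $K\ge1$. For $q=1$ the left side is replaced by the geometric mean of the ball sizes. We have $\dim_2\le\dim_C$, and doubling metrics have bounded dimension of every order (section 2).

Throughout, $\varepsilon$, $k$, and $q$ are fixed, and the constants in sizes and running times may depend on them. Algorithms are randomized and succeed with probability at least $2/3$. We suppress polynomial factors in the bit length of the distances. Logarithms are binary.

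**THEOREM 1.1** (approximation schemes). *For $q>1$, TSP on metrics with $\dim_q\le k$ has a $(1+\varepsilon)$-approximation algorithm with running time*
$$n^{O(1)}\cdot\exp\big(O((\log n)^{1/(q-1)}(\log\log n)^k)\big).$$
*This is polynomial if $q>2$. On metrics with $\dim_C\le k$ it is $n^{O((\log\log n)^k)}$.*

The PTAS for $q>2$ covers metrics that contain arbitrary $(1,2)$-metrics on $n^{1/q}$ points. Theorem 1.1 follows by running the Held–Karp algorithm [HK62] on the output of the following reduction.

**THEOREM 1.2** (reduction to small instances). *Let $q>1$. Given $M$ with $\dim_q(M)\le k$, one can compute in polynomial time at most $n$ metrics, each with $O((\log n)^{1/(q-1)}(\log\log n)^k)$ points, such that with probability at least $2/3$ the following holds. For any $\alpha\ge1$, $\alpha$-approximate tours of these metrics can be turned in polynomial time into an $\alpha(1+\varepsilon)$-approximate tour of $M$.*

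For correlation dimension there is a reduction in the other direction, with an arbitrarily small loss in the exponent $k$.

**THEOREM 1.3** (converse). *Let $k>\log3$ and $0<\kappa<k$. Suppose TSP on metrics with $\dim_C\le k$ has an $\alpha$-approximation with nondecreasing running time $T(n)$. Then TSP on arbitrary $m$-point metrics has an $\alpha(1+\varepsilon)$-approximation with running time $n^{O(1)}T(n)$, where $n=2^{O(m/\log^\kappa m)}$.*

Thus for $k>\log 3$ the two problems can only improve together. Let $0<\gamma\le k$. A scheme for general metrics with running time $2^{O(m/\log^\gamma m)}$ gives one for $\dim_C\le k$ with running time $n^{O((\log\log n)^{k-\gamma})}$. The latter gives back the former, with any smaller constant in place of $\gamma$.

**COROLLARY 1.4** (when a PTAS exists). *The following are equivalent for randomized algorithms.*

1. *For every $k$, TSP has a PTAS on metrics with $\dim_C\le k$.*
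2. *For all $c,\varepsilon>0$, metric TSP on $m$ points has a $(1+\varepsilon)$-approximation in time $2^{O(m/\log^cm)}$.*
3. *For every $c>0$, 3SAT with $s$ clauses can be solved in time $2^{O(s/\log^cs)}$.*

For orders below 2 we use the Satisfiability Hypothesis (SH) [SH90, MHG26] in its randomized form: for no $\gamma>0$ can 3SAT with $s$ clauses be solved in time $2^{O(s^{1-\gamma})}$.

**THEOREM 1.5** (hardness below order 2). *There is $\varepsilon_1>0$ such that the following hold for every $k>\log3$.*

1. *It is NP-hard to approximate TSP within $1+\varepsilon_1$ on metrics with $\dim_1\le k$.*
2. *Let $1<q<2$ and $b<1/(q-1)$. Under SH, TSP on metrics with $\dim_q\le k$ has no $(1+\varepsilon_1)$-approximation with running time $\exp(O((\log n)^b))$. In particular, it has no PTAS.*

*Techniques.* The main step is a decomposition that is valid for every metric. We pass through the distance scales from small to large, and peel off the regions whose spanning trees are heavy (section 3). Without a bound on local growth, cutting out a region can cost as much as the region itself. We pay for the cuts using the fact that every metric looks one-dimensional at most scales (Lemma 2.3).

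The peeled regions are made of cells with bounded weight and bounded doubling dimension. We split them into independent groups, where a group of $m$ cells has diameter $O(\log m)$ in units of the cell size. Each group is then compressed to $O(m)$ points (section 4).

The dimension is used only once. At one scale, the groups with more than $m$ cells carry an $O((\log^km/m)^{q-1})$ fraction of $\mathsf{OPT}$. There are $O(\log n)$ scales, and this determines the size in Theorem 1.2. Section 5 reverses the calculation by placing copies of one hard instance at all scales simultaneously.

### 1.2. Related work.

The algorithm of [CG12] runs a dynamic program over a full hierarchical decomposition. It treats clusters with many portals crudely, and charges the loss to $\mathsf{OPT}$ by counting close pairs. Our Lemma 4.3 uses their charging idea. Splitting off balls with heavy spanning trees, and bounding an optimal tour locally by such a tree, are ideas from [BGK16]. We also call their PTAS as a subroutine. Le [Le20] constructed spanners of sublinear lightness for bounded correlation dimension. Approximation schemes for other nondoubling families appear in [KL06, FF25]; their hypotheses apply at every location rather than on average.

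Definition (1.1) is a finite analogue of the generalized dimensions of Hentschel and Procaccia [HP83]. The potential in Lemma 2.3 is the one-dimensional Hausdorff premeasure, and it resembles the cluster potentials used for light spanners [BLW19]. We also use shifting [Bak94], region growing [Awe85], portals [Aro98], and the replacement of pieces with small boundary by fixed representatives [BFL+16]. Theorem 1.2 is a form of approximate Turing kernel [HKP20]. Relating instances of logarithmic size to subexponential time is familiar from parameterized complexity [CJ03].

Recent preprints refute the Exponential Time Hypothesis [Ope26, Ant26] and deduce $2^{o(m)}$-time algorithms for TSP [JMNW26, WRI26]. The underlying bound for sparse formulas is $2^{O(s/\sqrt{\log s})}$, which leaves both SH and statement 3 of Corollary 1.4 open. We do not use these algorithms. Theorem 1.3 and Corollary 1.4 do use a sparsification lemma from this line of work [KKN26, WRI26], stated as Fact 5.4.

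## 2. Dimensions and tours: Definitions and basic tools.

A set is an *$s$-packing* if its points are at pairwise distances greater than $s$. An *$s$-net* of $X$ is a maximal $s$-packing in $X$. Every point of $X$ is within distance $s$ of the net, and every packing extends to a net.

Let $F_N(r)=\sum_{x\in N}|\mathbf B_N(x,r)|$. Following [CG12], $\dim_C(M)$ is the least $k$ such that $F_N(2r)\le2^kF_N(r)$ for all nets $N$ of $V$ and all $r>0$. An $s$-net has $F_N(s)=|N|$, so applying this inequality $\lceil\log K\rceil$ times shows that $\dim_2\le\dim_C$.

The doubling dimension $\dim_D$ is the least $k$ such that every ball is covered by $2^k$ balls of half its radius. Covering a ball of radius $Ks$ by balls of radius $s/2$ gives $\dim_q\le2\dim_D$. By the power mean inequality, $\dim_q$ is nondecreasing in $q$.

For an example, fix $q>1$ and attach any $(1,2)$-metric on $\lfloor n^{1/q}\rfloor$ points to one end of a path with $n$ unit edges. For $s\ge2$, every $s$-net is isometric to a subset of the line. For $s<2$, a net has $\Omega(n)$ points, and only $O(\min\{K,n\}+n^{1/q})$ of the balls in (1.1) meet the attached metric. The sum in (1.1) is then $O(nK^{q-1})$. So $\dim_q$ is bounded, although $\dim_D=\Omega(\log n)$.

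### 2.1. Tours.

A *tour* of $X$ is a connected multigraph on $X$ with all degrees even. It can be shortcut to a cycle at no extra cost. We write $w(\cdot)$ for total length, and $\mathsf{OPT}(X)$ and $\mathsf{MST}(X)$ for the optimal lengths of a tour and a spanning tree. If $Y\subseteq X$, then
$$\mathsf{MST}(Y)\le\mathsf{OPT}(Y)\le\mathsf{OPT}(X)\le2\,\mathsf{MST}(X).$$

**FACT 2.1** (parity correction). *If a set $P$ contains an even number of vertices from each component of a forest $T$, then some subforest of $T$ has $P$ as its set of odd-degree vertices.*

**FACT 2.2** (see [BGK16, Theorem 1.3]). *For fixed $\varepsilon$ and fixed doubling dimension, a $(1+\varepsilon)$-approximate tour can be found in randomized polynomial time.*

We make polynomially many calls to this algorithm. By repeating each call and keeping the best answer, we ensure that with probability at least $5/6$ all of them succeed.

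### 2.2. Every metric is one-dimensional at most scales.

On the line, $t$ balls of radius $R$ contain $O(tR/s)$ points of an $s$-packing. The same holds in any metric, up to an error that telescopes over the scales.

**LEMMA 2.3.** *There is a nonincreasing function $\Psi:(0,\infty)\to[0,\mathsf{OPT}]$ with the following property. If $s\le R$ and an $s$-packing $X\subseteq V$ is covered by $t$ balls of radius $R$, then*
$$s|X|\le12Rt+4\big(\Psi(s/4)-\Psi(3R)\big).$$

*Proof.* Embed $V$ isometrically in $\ell_\infty^n$. Let $\mathcal T$ be the union of the segments corresponding to the edges of a minimum spanning tree. Define $\Psi(a)$ as the infimum of $\sum_i\operatorname{diam}A_i$ over finite covers of $\mathcal T$ by sets $A_i$ of diameter at most $a$. This function is nonincreasing, and cutting up the segments shows that it is at most $\mathsf{MST}(V)$.

The inequality is trivial if $|X|\le1$. Otherwise, take a cover by sets of diameter at most $s/4$, and let $x\in X$. Since $\mathcal T$ is connected, it has a point at every distance in $[0,s/4]$ from $x$. So the sets meeting the ball of radius $s/4$ around $x$ have total diameter at least $s/4$. These sets lie within distance $s/2$ of $x$, so no set is counted for two points of $X$.

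Replace all the counted sets by $t$ balls of radius $R+s/2$. The result is a cover by sets of diameter at most $3R$. Hence $\Psi(3R)\le\Psi(s/4)-s|X|/4+3Rt$. ∎

## 3. Peeling off the heavy regions.

This section makes no assumption on the dimension. Fix a sufficiently small $\delta\le1/120$ with $1/\delta$ an integer, and set
$$\beta=64/\delta,\qquad\Lambda=\beta^{1/\delta^2},\qquad Q=2\Lambda/\delta^3 .$$
In sections 3 and 4, the notation $O(\cdot)$ in a bound on a *length* hides only absolute constants.

Call $S$ *sparse up to scale $\rho$* if $\mathsf{MST}(Y)\le Q\operatorname{diam}Y$ for all $Y\subseteq S$ with $\operatorname{diam}Y\le\rho$. An $s$-packing in such a set $Y$ has at most $1+Q\operatorname{diam}(Y)/s$ points. In particular, $\dim_D(Y)\le\log(1+4Q)$.

*Hub metrics.* Let $U$ and $Z$ be disjoint subsets of $V$. The *hub metric* $U^*$ is obtained from $U\cup Z$ by contracting $Z$ to one point $*$. Its distances are
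$$d^*(u,*)=d(u,Z),\qquad d^*(u,v)=\min\{d(u,v),\,d(u,Z)+d(v,Z)\}.$$
Call a multigraph on $U\cup Z$ *anchored* if all vertices of $U$ have even degree and every component meets $Z$. Contracting $Z$ turns an anchored multigraph into a tour of $U^*$. Conversely, a tour of $U^*$ becomes an anchored multigraph when each connection to $*$ is sent to a nearest point of $Z$. So $H=\mathsf{OPT}(U^*)$ is the least length of an anchored multigraph. Doubling and shortcutting a spanning tree of each component gives the following observation.

$$\text{Every }Y\subseteq U\cup Z\text{ can be partitioned into at most }|Z|\text{ paths of total length at most }2H.\tag{3.1}$$

**THEOREM 3.1** (peeling). *In randomized polynomial time one can compute sets $V\supseteq S_0\supseteq\dots\supseteq S_J$ with $J=O(\log n)$, scales $\rho_j=\Lambda^j\rho_0$, and $\rho_j$-packings $Z_j\subseteq S_j$ for $j\ge1$. Every point of $U_j=S_{j-1}\setminus S_j$ is within distance $\rho_j$ of $Z_j$. Let $U_j^*$ be the hub metric of $U_j$ and $Z_j$, and let $H_j=\mathsf{OPT}(U_j^*)$. Then the following hold.*

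(A1) *Each $S_j$ is sparse up to scale $\rho_j$, and $\rho_J\ge\operatorname{diam}V$.*

(A2) *Tours of $S_J,U_1^*,\dots,U_J^*$ can be merged in polynomial time into a tour of $V$, adding length at most $\delta\,\mathsf{OPT}+4\sum_j\rho_j|Z_j|$.*

(A3) *$\mathbb E[\mathsf{OPT}(S_J)+\sum_jH_j]\le(1+O(\delta))\mathsf{OPT}$ and $\mathbb E[\sum_j\rho_j|Z_j|]=O(\delta)\mathsf{OPT}$.*

### 3.1. The peeling algorithm.

**Algorithm 1.**

1. Scale the metric so that $\operatorname{diam}V=n/\delta$. Let $S_0$ be a $1$-net of $V$, and let $J$ be the least integer with $\Lambda^{J-1}\ge n/\delta$.
2. Pick $a\in\{0,\dots,\delta^{-2}-1\}$ uniformly. Set $\rho_j=\beta^a\Lambda^{j-1}$ and $R_j=\rho_j/\delta$ for $j\ge0$.
3. For $j=1,\dots,J$:
   - Call $x\in S_{j-1}$ *heavy* if $\mathsf{MST}(\mathbf B_{S_{j-1}}(x,R_j))>R_j/\delta^2$. Let $C_j$ be a $3R_j$-net of the heavy points.
   - Pick $t_j\in[3R_j,4R_j]$ uniformly, and let $D_j=\{v\in S_{j-1}:d(v,C_j)\le t_j\}$.
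   - Let $Z_j$ be a $\rho_j$-net of $D_j$, and set $S_j=(S_{j-1}\setminus D_j)\cup Z_j$.

Note that $D_j=U_j\cup Z_j$ contains every heavy point, and is empty if there are none.

**LEMMA 3.2.** *Properties* (A1) *and* (A2) *hold.*

*Proof.* Since $\rho_0<1$, the set $S_0$ is sparse up to scale $\rho_0$. For the inductive step it suffices to consider $Y\subseteq S_j$ with $\rho_{j-1}<\operatorname{diam}Y\le\rho_j$. This set has at least two points, and at most one lies in $Z_j$. So it contains a point $x\notin D_j$, which is not heavy. As $Y\subseteq\mathbf B_{S_{j-1}}(x,R_j)$, we get $\mathsf{MST}(Y)\le2R_j/\delta^2=Q\rho_{j-1}$. This proves (A1).

For (A2), take a tour of $S_j$ and an anchored multigraph $F$ on $D_j$. Replace each edge of $F$ longer than $2\rho_j$ by edges from its ends to their nearest points in $Z_j$. The multigraph stays anchored and gets no longer.

Let $T$ be a maximal spanning forest of the graph that joins points of $Z_j$ at distance at most $4\rho_j$. For every edge of $F$, the points of $Z_j$ nearest to its two ends are in the same component of $T$. Hence the odd vertices of any component of $F$ lie in one component of $T$. By Fact 2.1, we can make all degrees of $F$ even at cost at most $4\rho_j|Z_j|$. Adding the tour of $S_j$ gives a tour of $S_{j-1}$.

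We do this for $j=J,\dots,1$. Inserting the points of $V\setminus S_0$ then costs at most $2n\le\delta\,\mathsf{OPT}$. ∎

### 3.2. The cost of peeling.

Let $\Delta_j=\Psi(\rho_j/4)-\Psi(16R_j)$. We have $16R_j=\beta\rho_j/4$, and different pairs $(a,j)$ give different powers $\rho_j$ of $\beta$. So the sum of $\Delta_j$ over all these pairs is at most $\mathsf{OPT}$, and
$$\mathbb E\Big[\sum_j\Delta_j\Big]\le\delta^2\,\mathsf{OPT}.\tag{3.2}$$

Fix a level $j$ and all earlier random choices. Write $S=S_{j-1}$, and drop the index $j$ from $R,\rho,C,D,Z,H,\Delta$. Let $X$ be an $(R/2)$-net of the set of nonheavy points of $S$ within distance $5R$ of $C$. This net does not depend on $t_j$.

**LEMMA 3.3** (few net points). *For every value of $t_j$,*
$$R|Z|=O(\delta H+\Delta/\delta)\qquad\text{and}\qquad R|X|=O(\delta^2H+\Delta).$$

*Proof.* Both $Z$ and $X$ are covered by $|C|$ balls of radius $5R$. Lemma 2.3 gives
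$$\delta R|Z|\le60R|C|+4\Delta,\qquad\tfrac12R|X|\le60R|C|+4\Delta.\tag{3.3}$$

The balls $\mathbf B_S(c,R)$ with $c\in C$ lie in $D$ and are more than $R$ apart. Apply (3.1) to their union. Delete the edges between different balls, and join each resulting path to the center of its ball. Each deletion saves more than $R$ and creates one more path, which costs at most $R$ to join. Every ball is now connected, at total cost at most $2H+R|Z|$. The centers are heavy, so
$$R|C|\le2\delta^2H+\delta^2R|Z|\le2\delta^2H+60\delta R|C|+4\delta\Delta .$$
Thus $R|C|\le4\delta^2H+8\delta\Delta$. Substituting this into (3.3) proves both bounds. ∎

A long edge may have its ends moved at many levels, so we give it a small surcharge in advance. Define
$$\varphi_j(\ell)=\ell+24\delta\max\{0,\ell-R_j/2\}.$$
This function is increasing and $2$-Lipschitz, and $\varphi_j\le\varphi_{j-1}$. Let $\Phi_j$ be the minimum of $\sum_{uv\in W}\varphi_j(d(u,v))$ over all tours $W$ of $S_j$; recall that tours are multigraphs. Then $\mathsf{OPT}(S_j)\le\Phi_j\le(1+24\delta)\mathsf{OPT}(S_j)$.

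**LEMMA 3.4** (splitting a tour). *With expectation over $t_j$,*
$$\mathbb E[\Phi_j+H]\le\Phi_{j-1}+O(\delta\,\mathbb E[H]+\Delta/\delta).$$

*Proof.* Let $W$ be a tour of $S$ attaining $\Phi_{j-1}$. Call an edge *short* if its length is at most $R/2$. Call it *inner* if it is short and has both ends in $D$, and *outer* otherwise. For $u\in D$ let $z(u)$ be a nearest point of $Z$, and for $u\notin D$ let $z(u)=u$. Loops are ignored below.

*A tour of $S_j$.* The image $z(W)$ is a tour of $S_j$. Let $T$ be a maximal spanning forest of the graph that joins points of $Z$ at distance at most $R$. The image of an inner edge has length at most $R/2+2\rho\le R$, so its ends are in one component of $T$. Delete these images and add $T$. The result is connected, and its odd vertices lie in $Z$, an even number in each component of $T$. Fact 2.1 turns it into a tour. The added edges have $\varphi_j$-cost at most $4R|Z|$.

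*An anchored multigraph on $D$.* Take the inner edges. For each outer edge and each of its ends $u\in D$, add the edge $uz(u)$. Every vertex of $D\setminus Z$ has the same degree as in $W$. Each component of the inner edges either touches an outer edge, and so is now joined to $Z$, or spans all of $S$. So this multigraph is anchored, and its length is at least $H$.

*The cost.* Compare the total cost of these two multigraphs with $\Phi_{j-1}$, edge by edge. Inner edges and edges with no end in $D$ cause no increase. An outer edge with an end in $D$ causes an increase of at most $4\rho$ in the first multigraph and $2\rho$ in the second. If its length $\ell$ exceeds $R/2$, this is paid for by
$$\varphi_{j-1}(\ell)-\varphi_j(\ell)=12\delta(R_j-R_{j-1})\ge6\rho.$$
Therefore
$$\Phi_j+H\le\Phi_{j-1}+4R|Z|+6\rho\,\eta,\tag{3.4}$$
where $\eta$ is the number of short edges of $W$ with exactly one end in $D$.

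An edge of length $\ell$ is counted in $\eta$ with probability at most $\ell/R$. If this can happen, its end outside $D$ is nonheavy and within distance $5R$ of $C$. So both of its ends lie in $Y=\mathbf B_S(x,R)$ for some $x\in X$.

The edges of $W$ inside $Y$ have total length at most $4\,\mathsf{MST}(Y)\le4R/\delta^2$. Otherwise we could lower the cost of $W$ by replacing them with a minimum spanning tree of $Y$ and a parity-correcting subforest. Hence $\mathbb E[\eta]\le4|X|/\delta^2$, and $6\rho\,\mathbb E[\eta]\le24R|X|/\delta$. Now apply Lemma 3.3 to (3.4). ∎

*Proof of Theorem* 3.1. Only (A3) remains. Summing Lemma 3.4 over $j$ and using (3.2) gives
$$\mathbb E\Big[\Phi_J+(1-O(\delta))\sum_jH_j\Big]\le\Phi_0+O(\delta)\mathsf{OPT}\le(1+O(\delta))\mathsf{OPT}.$$
This yields the first bound in (A3). The second follows from the first, Lemma 3.3, and (3.2). ∎

## 4. The reduction to small instances.

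We prove a slightly stronger form of Theorem 1.2. The algorithm does not need to know $q$ or $k$. It also tolerates an additive error, which we use in section 5.

**THEOREM 4.1.** *For every $\varepsilon>0$ there are $\xi>0$ and a randomized polynomial-time algorithm that maps any $n$-point metric $M$ to at most $n$ metrics $M_i$ with the following properties.*

(B1) *Each $M_i$ has $O(n)$ points. If $q>1$ and $\dim_q(M)\le k$, each has $O((\log n)^{1/(q-1)}(\log\log n)^k)$ points.*

(B2) *With probability at least $2/3$, for every $\alpha\ge1$, tours of the $M_i$ of length at most $\alpha(\mathsf{OPT}(M_i)+\xi|M_i|\operatorname{diam}M_i)$ can be turned in polynomial time into a tour of $M$ of length at most $\alpha(1+\varepsilon)\mathsf{OPT}$.*

We start from the output of Algorithm 1. The constants $c_1,c_2,c_3$ below depend only on $\delta$.

### 4.1. Splitting a hub metric into groups.

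Let $r_j=\rho_{j-1}/4$. Then $U_j$ is sparse up to scale $4r_j$, and $\rho_j=4\Lambda r_j$. Let $N_j$ be an $r_j$-net of $U_j$ in the metric $d$. By (3.1), $r_j(|N_j|-|Z_j|)\le2H_j$, so (A3) gives
$$\mathbb E\Big[\sum_jr_j|N_j|\Big]=O(\mathsf{OPT}).\tag{4.1}$$

Partition $U_j$ into *cells* by assigning each point to a nearest point of $N_j$. To *discard* a point of $N_j$ means to serve its cell by a separate round trip from $*$. Using a doubled spanning tree, this costs at most $2\rho_j+4Qr_j=c_1r_j$.

Set $\gamma=\delta/c_1$ and $N'=N_j$, and repeat the following until $N'$ is empty. Pick $x\in N'$ and find the least integer $i\ge0$ with
$$|\mathbf B_{N'}(x,3\rho_j(i+1))|\le(1+\gamma)\,|\mathbf B_{N'}(x,3\rho_ji)|.$$
Make the smaller ball a *group* $G$, discard the rest of the larger ball, and remove the larger ball from $N'$. Let $U_G$ be the union of the cells of $G$, and let $U_G^*$ be the submetric of $U_j^*$ on $U_G\cup\{*\}$.

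**LEMMA 4.2.** *At level $j$, the discarded points cost at most $\delta r_j|N_j|$. Each group has $\operatorname{diam}G\le c_2r_j\log|G|$. Moreover, $\sum_G\mathsf{OPT}(U_G^*)\le H_j$.*

*Proof.* At most $\gamma|N_j|$ points are discarded. By the minimality of $i$ we have $|G|\ge(1+\gamma)^i$, while $\operatorname{diam}G\le6\rho_ji$. This proves the first two claims, with $c_2=24\Lambda/\log(1+\gamma)$.

If $u$ and $v$ lie in cells of different groups, then $d(u,v)>3\rho_j-2r_j\ge2\rho_j$. So $d^*(u,v)=d^*(u,*)+d^*(*,v)$. Shortcut an optimal tour of $U_j^*$ past the discarded cells, and route each edge between groups through $*$. The result splits into tours of the $U_G^*$. ∎

Next, let $m_0$ be the least integer such that discarding all groups of size greater than $m_0$, at all levels, costs at most $\delta\,\mathsf{MST}(V)$. Here each point of $N_j$ is charged $c_1r_j$. We discard those groups.

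**LEMMA 4.3** (small groups). *If $q>1$ and $\dim_q(M)\le k$, then*
$$m_0=O((\log n)^{1/(q-1)}(\log\log n)^k).$$

*Proof.* Consider a level with $|N_j|\ge2$, and extend $N_j$ to an $r_j$-net $N$ of $V$. Then $r_j|N|\le\mathsf{OPT}$. If $x$ lies in a group of size in $[2^i,2^{i+1})$, Lemma 4.2 gives $|\mathbf B_N(x,c_2(i+1)r_j)|\ge2^i$. By (1.1), the number of such points is at most
$$|N|\cdot\big((2c_2(i+1))^k/2^i\big)^{q-1}.$$

Sum over $i\ge i_0\ge1$ and over the $O(\log n)$ levels. Discarding all groups of size at least $2^{i_0}$ then costs at most
$$c\log n\cdot(i_0^k/2^{i_0})^{q-1}\,\mathsf{OPT},$$
where $c$ depends only on $\delta,k,q$. This is below $\delta\,\mathsf{OPT}/2\le\delta\,\mathsf{MST}(V)$ when $2^{i_0}$ is a sufficiently large constant multiple of the claimed bound. ∎

### 4.2. Compressing a group.

A surviving group has few cells, but a cell may have many points. We now replace pieces of the group by pieces of constant size.

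A *block* is a finite metric $B$ with rational distances and a nonempty list of distinguished points, its *terminals*. A *context* $\chi$ is a loopless multigraph on the terminals with edge multiplicities at most 2. A *completion* of $\chi$ is a multigraph $F$ on $B$ such that $F+\chi$ is connected and has even degrees. Let $f_B(\chi)$ be the least length of a completion, and call $f_B$ the *table* of $B$. Fact 2.1 gives $f_B\le2\,\mathsf{MST}(B)$.

**LEMMA 4.4** (computing tables). *Suppose that $\dim_D(B)$, $\mathsf{MST}(B)$, and the number of terminals are bounded by constants. For each context $\chi$, one call to Fact* 2.2 *finds a completion of length at most $f_B(\chi)+\delta$.*

*Proof.* Let $w_0\ge\mathsf{MST}(B)$ be a positive constant. For each edge $uv$ of $\chi$, attach to $B$ a new path from $u$ to $v$ with three edges of length $w_0$. The resulting shortest-path metric $B_\chi$ consists of $B$ and a bounded number of new points, so its doubling dimension is bounded. Clearly $\mathsf{OPT}(B_\chi)\le f_B(\chi)+3w_0|\chi|$, which is also bounded.

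Conversely, take a tour of $B_\chi$ and expand its edges into shortest paths. The three edges of a new path are used with the same parity. If it is odd, they cost at least $3w_0$, and we replace them by the edge $uv$ of $\chi$. If it is even, connectivity forces at least two of them to be used, so they cost at least $4w_0$. We then replace them by the edge $uv$ of $\chi$ together with an ordinary edge $uv$, of length at most $w_0$.

Both replacements preserve parities and connectivity. We obtain a completion that is at least $3w_0|\chi|$ shorter than the tour. So it suffices to apply Fact 2.2 to $B_\chi$ with a small enough constant error. ∎

**LEMMA 4.5** (compression). *For a group $G$ at level $j$, one can sample a weighted graph $\Gamma_G$, a spanning subgraph of the complete graph on $U_G^*$, with*
$$\mathbb E[\mathsf{OPT}(\Gamma_G)]\le(1+40\delta)\mathsf{OPT}(U_G^*).$$
*One can then compute a metric $M_G$ with at most $c_3|G|$ points and diameter at most $c_3r_j$. If the calls to Fact* 2.2 *succeed, then $\mathsf{OPT}(M_G)\le\mathsf{OPT}(\Gamma_G)+4\delta r_j|G|$, and any tour of $M_G$ can be converted into a tour of $\Gamma_G$ that is at most $5\delta r_j|G|$ longer. All steps take polynomial time.*

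*Proof.* Scale so that $r_j=1$.

*Atoms.* Pick $\tau\in[1,2]$ uniformly. Order $G$ arbitrarily, and assign each $u\in U_G$ to the first $x\in G$ with $d(u,x)\le\tau$. This partitions $U_G$ into at most $|G|$ *atoms* of diameter at most 4. By sparsity, at most $1+4Q$ points of $G$ are within distance 2 of any given point. So $u$ and $v$ fall into different atoms with probability at most $2(1+4Q)\,d(u,v)\le10Q\,d(u,v)$.

Inside an atom we have $d^*=d$. This follows from the triangle inequality if $u$ and $v$ have a common nearest point in $Z_j$. Otherwise, $d(u,Z_j)+d(v,Z_j)>\rho_j-4\ge4$.

The *portals* of an atom $A$ are the points of a $(\delta/Q)$-net of $A$. Regard $A\cup\{*\}$ as a block whose terminals are the portals and $*$. By sparsity, it has at most $2+4Q^2/\delta$ terminals, bounded doubling dimension, and a spanning tree of length at most $4Q+4\Lambda$. So Lemma 4.4 applies to it.

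Let $\Gamma_G$ consist of all edges inside blocks and all edges between portals. Take an optimal tour of $U_G^*$, and route through $*$ each edge with $d^*(u,v)<d(u,v)$. Then send each remaining edge between different atoms through the nearest portals, at extra cost at most $4\delta/Q$. The expected increase is at most a $40\delta$ fraction of the length.

*Representatives.* For each block $B$, compute completions by Lemma 4.4 and round their lengths to multiples of $\delta$. The resulting table is within $2\delta$ of $f_B$. Only finitely many rounded tables can arise in this way, since the number of terminals and the entries are bounded in terms of $\delta$. For each of them, fix once and for all a block whose table is within $2\delta$ of it. This finite list depends only on $\delta$ and is built into the algorithm.

Replace each block $B$ of $\Gamma_G$ by its representative $B'$, identifying corresponding terminals. Then $|f_B-f_{B'}|\le4\delta$. (If a failed call produces an unlisted table, use any listed block with the right number of terminals.) Let $M_G$ be the shortest-path metric of the new graph. The representatives have bounded size and diameter, and each contains $*$. This gives the bounds involving $c_3$.

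*Transferring tours.* We exchange the blocks one at a time. Given a tour and a block, let $E$ be the multigraph formed by the tour edges outside the block. Its vertices are the terminals and the points outside the block. Every component of $E$ contains a terminal, and all odd vertices of $E$ are terminals.

For each component of $E$, take a path through its terminals. By Fact 2.1, we can give its edges multiplicity 1 or 2 so that each terminal has the same parity as in $E$. These paths form a context $\chi$. For any block with these terminals, and any multigraph $F$ on it, $F+E$ is a tour if and only if $F$ is a completion of $\chi$.

So passing from $B$ to $B'$ with an optimal completion costs at most $4\delta$. Passing from $B'$ to $B$ with the computed completion costs at most $5\delta$. There are at most $|G|$ blocks. ∎

### 4.3. The TSP algorithm.

*Proof of Theorem* 4.1. Output the metrics $M_G$ of the surviving groups. The groups are disjoint subsets of $V$, so there are at most $n$ of them. Property (B1) follows from Lemmas 4.3 and 4.5.

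For (B2), set $\xi=\delta/c_3^2$, so that $\xi|M_G|\operatorname{diam}M_G\le\delta r_j|G|$. Convert the given tours by Lemma 4.5 and add the round trips for the discarded cells. This gives tours of all the $U_j^*$. By (A1), $S_J$ has bounded doubling dimension, so Fact 2.2 gives a $(1+\delta)$-approximate tour of it. Merge these tours by (A2).

If all calls succeed, the result has length at most $\alpha\Xi$, where
$$\Xi=(1+\delta)\mathsf{OPT}(S_J)+\sum_G\mathsf{OPT}(\Gamma_G)+11\delta\sum_jr_j|N_j|+4\sum_j\rho_j|Z_j|+2\delta\,\mathsf{OPT}.$$
Merging optimal tours of $S_J$ and of the $\Gamma_G$ in the same way shows that $\Xi\ge\mathsf{OPT}$ always. By (A3), (4.1), and Lemmas 4.2 and 4.5, we have $\mathbb E[\Xi]\le(1+O(\delta))\mathsf{OPT}$.

Take $\delta$ to be a sufficiently small multiple of $\varepsilon$. Markov's inequality for $\Xi-\mathsf{OPT}$ gives $\Xi\le(1+\varepsilon)\mathsf{OPT}$ with probability at least $5/6$. All calls succeed with probability at least $5/6$, and (B2) follows. ∎

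This proves Theorem 1.2. An $m$-point instance can be solved exactly in time $2^{O(m)}$ [HK62], and $\dim_2\le\dim_C$, so Theorem 1.1 follows as well.

*Remark.* We have no explicit bound on the size of the representatives as a function of $\varepsilon$. Theorem 1.1 does not need them. One can try all $2^{O(|G|)}$ ways of choosing a computed completion in each block. Each choice leaves a rural postman problem with $O(|G|)$ required edges and vertices, which dynamic programming over subsets solves in time $2^{O(|G|)}$.

## 5. Hard instances of small dimension.

Call an $m$-point metric $M_0$ *$W$-shallow* if

- all nonzero distances are at least 1,
- $\mathsf{OPT}(M_0)\le2Wm$, and
- for all $x>0$, every $x$-packing with at least two points has at most $4m\,2^{-x/(2W)}$ points.

The last condition implies $\operatorname{diam}M_0\le2W\log(2m)$. Every $(1,2)$-metric is $2$-shallow.

**THEOREM 5.1.** *Fix $W\ge1$, $\delta>0$, and $k>\log3$. Let $M_0$ be $W$-shallow, with $m$ sufficiently large. One can construct a metric $M$, in time polynomial in $|M|$, such that any $\alpha$-approximate tour of $M$ yields an $\alpha(1+3\delta)$-approximate tour of $M_0$. We can require any one of the following.*

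(C1) *$\dim_1(M)\le k$ and $|M|=m^{O(1)}$.*

(C2) *$\dim_q(M)\le k$ and $|M|=2^{O(m^{q-1})}$, for fixed $1<q<2$.*

(C3) *$\dim_C(M)\le k$ and $|M|=2^{O(m/\log^\kappa m)}$, for fixed $0<\theta<1$ and $0<\kappa<\theta k$. This case assumes that every ball of radius $\ell=(\log m)^\theta$ in $M_0$ has at most $\sqrt m$ points.*

In this section, constants may depend on all fixed parameters. The notation $o(\cdot)$ refers to $m\to\infty$, uniformly over nets and radii.

### 5.1. The construction.

Let $c>0$ be a small constant. In the three cases, set
$$\mu=c/\log m,\qquad\mu=c/m^{q-1},\qquad\mu=(\log m)^\kappa/m,$$
respectively. Let $I=\lceil1/(\delta\mu)\rceil$, $L=2^Im^{20}$, and $h=\lfloor\mu^{-1/2}\rfloor$. Then $h\to\infty$, $h\le\sqrt m$, and $\mu h\le1/h$.

The metric $M$ is assembled from small metrics that we call *beads*. Each bead $B$ has an arbitrary point as its *root*, and a *budget* $b(B)\ge\mathsf{OPT}(B)$. There are two kinds of beads.

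1. *Copies.* For each $0\le i<I$, take $\lceil\mu L/(m2^i)\rceil$ copies of $M_0$ scaled by $2^i$. Each has budget $2^i\cdot2Wm$.
2. *Fillers*, used only for (C3). Fix $k'$ with $\max\{\log3,\kappa/\theta\}<k'<k$. Take one filler for each power of two $\sigma\in[1,2^Im]$ and each integer $0\le a\le\lceil\log\ell\rceil$. It has $t$ clusters of $t$ points each, where
$$t=\lceil(c\,2^{ak'}L/\sigma)^{1/4}\rceil .$$
Distances are $\sigma$ inside a cluster and $2^a\sigma$ between clusters. The budget is $t^22^a\sigma$.

The fillers have negligible weight. Their purpose is to make the number of close pairs grow smoothly.

Every bead satisfies $b(B)\ge2h\operatorname{diam}B$. The copies have total budget $O(L)$. The fillers have total budget at most $(\log m)^{O(1)}\sum_\sigma\sqrt{L\sigma}=o(L)$.

The *backbone* consists of the points $0,-1,\dots,-L$ of the real line. Starting at 0 and going right, give the beads consecutive intervals of lengths $b(B)/h$. Attach each bead by its root to the midpoint of its interval. Distances between points not in a common bead are measured through the roots and along the line. The metric $M$ consists of the backbone and the beads.

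All nonzero distances in $M$ are at least 1. So $|B|\le b(B)$ and $|M|=O(L)$, which gives the size bounds of Theorem 5.1. The intervals have total length $\omega=O(L/h)$. Each bead has diameter at most half the length of its interval, so the union of the beads has diameter at most $\omega$.

**LEMMA 5.2.** *An $\alpha$-approximate tour of $M$ yields an $\alpha(1+3\delta)$-approximate tour of $M_0$.*

*Proof.* Let $u$ be the sum of the scale factors of all copies. Then $u\ge I\mu L/m\ge L/(\delta m)$. Since $\mathsf{OPT}(M_0)\ge m$,
$$\mathsf{OPT}(M)\le2(L+\omega)+o(L)+u\,\mathsf{OPT}(M_0)\le(1+3\delta)\,u\,\mathsf{OPT}(M_0).$$
Project a tour of $M$ onto each copy by sending all points outside the copy to its root. The lengths of the projections add up to at most the length of the tour. So, after scaling back, one of them has at most $1/u$ times that length. ∎

### 5.2. Bounding the dimension.

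We use the 123 theorem of Alon and Yuster [AY95]. It states that $\Pr[|X-Y|\le2]<3\Pr[|X-Y|\le1]$ for independent, identically distributed real random variables $X,Y$. In particular, $F_N(2r)\le3F_N(r)$ for every finite subset $N$ of the line.

Let $N$ be an $s$-net of $M$. For $s<1$ the net is the whole space, so we may assume $s\ge1/2$. If $s\ge\omega$, then $N$ has at most one point in a bead and is isometric to a subset of the line. In that case $F_N(2r)\le3F_N(r)$, and $|\mathbf B_N(x,Ks)|\le3K\le(2K)^k$ for $K\ge1$, as required.

So assume $s<\omega$, and put $\nu=L/s$. Radii $r\le s/2$ are trivial. For $r>s/2$, write $K=r/s$ and $\bar K=\min\{K,\nu\}$. All pairs counted below are ordered pairs of points of $N$.

Let $N_0$ be the part of $N$ on the backbone, and let $F_0=F_{N_0}$. The backbone points to the left of $-s$ must be covered by $N_0$, so $|N_0|\ge\nu/5$. Cutting the backbone into intervals of length $r$ and applying the Cauchy–Schwarz inequality gives
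$$F_0(r)\ge\frac{|N_0|^2}{L/r+1}=\Omega(\nu\bar K).\tag{5.1}$$

Call a bead *single* if it contains exactly one point of $N$, and *open* if it contains more. Put $x_i=s/2^i$. By shallowness, the open copies of scale $2^i$ together contain at most
$$8\mu\nu\,x_i\,2^{-x_i/(2W)}\tag{5.2}$$
points of $N$. The sum of (5.2) over $i$ is $O(\mu\nu)$, with a constant depending only on $W$.

A filler can be open only if $2^a\sigma>s$. If there is such a filler, then $\nu\ge m^{18}$. Summing a geometric series in $\sigma$ then gives
$$\sum_{\text{open fillers}}t^3\le(\log m)^{O(1)}\nu^{3/4}\le\nu/m^4.\tag{5.3}$$
So all open beads together contain $O(\mu\nu)$ net points.

**LEMMA 5.3.** *The beads contain $o(\nu)$ points of $N$. There are $o(\nu\bar K)$ pairs at distance at most $2r$ that lie neither both on the backbone nor both in the same bead.*

*Proof.* The distance between two roots is at least the sum of the diameters of their beads. So the roots of single beads are more than $s/2$ apart, and there are $O(\omega/s)=O(\nu/h)$ single beads. This proves the first claim. It also shows that every point has $O(\bar K)$ net points within distance $2r$ on the backbone and in single beads.

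Fix a point $x$. If a bead not containing $x$ comes within distance $2r$ of $x$, then its whole interval is within distance $4r$ of the position of $x$ on the line. These intervals therefore have total length at most $\min\{8r,\omega\}$. An open bead $B$ has at most $b(B)/s$ net points. So $x$ has $O(h\bar K)$ net points within distance $2r$ in other open beads.

Hence $O(\mu\nu\cdot h\bar K)$ of the pairs in question have a point in an open bead. The remaining ones have a point in a single bead, and number $O(\nu\bar K/h)$. Both counts are $O(\nu\bar K/h)$. ∎

*Proof of Theorem* 5.1. It remains to verify the dimension bounds.

*Cases* (C1) *and* (C2). Let $K\ge1$. For $x\in N$, write $|\mathbf B_N(x,Ks)|=y_x+z_x$, where $z_x$ counts the points other than $x$ in the bead of $x$. On the backbone we set $z_x=0$. Then $y_x\ge1$, and by Lemma 5.3 the average of $y_x$ is at most $(3+o(1))K$. Also $z_x<m$, and $z_x>0$ for only an $O(\mu)$ fraction of $N$.

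For (C1), use $y_x+z_x\le y_x(1+z_x)$. The geometric mean of the ball sizes is at most
$$(3+o(1))K\cdot m^{O(\mu)}=2^{O(c)}(3+o(1))K.$$
For (C2), put $p=q-1<1$. By subadditivity and concavity, the average of $(y_x+z_x)^p$ is at most
$$((3+o(1))K)^p+O(\mu m^p)=((3+o(1))K)^p+O(c).$$
Since $2^k>3$, both bounds imply (1.1) when $c$ is small enough.

*Case* (C3). We first count pairs of distinct points inside fillers. Define
$$P(r)=\sum c\,2^{ak'}L/\sigma,$$
where the sum is over the fillers with $\sigma>s$ and $2^a\sigma\le r$. Such a filler lies entirely in $N$, because each of its points is at distance at least $\sigma$ from all other points of $M$. It contributes $t^4-t^2=(1+o(1))\,c\,2^{ak'}L/\sigma$ pairs at distance at most $r$.

Any other open filler contributes at most $t^3$ such pairs: either only pairs inside clusters count, or each cluster has at most one net point. By (5.3), the fillers contribute at least $(1-o(1))P(r)$ and at most $(1+o(1))P(r)+o(\nu)$ pairs in total.

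Each term of $P(2r)$ with $a\ge1$ is $2^{k'}$ times the term of $P(r)$ with the same $\sigma$ and with $a-1$. Therefore
$$P(2r)\le2^{k'}P(r)+2c\nu.\tag{5.4}$$

Next we count pairs of distinct points inside copies. Apart from its center, a ball of radius $y$ in $M_0$ has at most $m\min\{y/\ell,1\}^{k'}$ points. Indeed, it has none if $y<1$, and at most $\sqrt m\le m/\ell^{k'}$ if $1\le y\le\ell$. Apply this with $y=2Kx_i$ and use (5.2). The number of these pairs at distance at most $2r$ is at most
$$8\nu\,\frac{\mu m}{\ell^{k'}}\min\{K,\ell\}^{k'}\sum_ix_i(1+2x_i)^{k'}2^{-x_i/(2W)}=o\big(\nu\min\{K,\ell\}^{k'}\big),\tag{5.5}$$
since the sum is bounded and $\kappa<\theta k'$.

We claim that this number is $o(F_N(r))$. If $K<2$, this holds because $F_N(r)\ge\nu/5$. If no copy is open, there are no such pairs. Otherwise $K\ge2$ and $s<2^Im/2$, so some filler scale $\sigma$ lies in $(s,2s]$. The filler with this $\sigma$ and with $a=\min\{\lceil\log\ell\rceil,\lfloor\log(K/2)\rfloor\}$ is counted in $P(r)$. It alone contributes $\Omega(\nu\min\{K,\ell\}^{k'})$ pairs to $F_N(r)$, and the claim follows from (5.5).

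Combine these counts with (5.1), (5.4), Lemma 5.3, and the 123 theorem. Since $F_N(r)\ge F_0(r)+(1-o(1))P(r)$ and $\nu\le5F_N(r)$, we get
$$\begin{aligned}F_N(2r)&\le3F_0(r)+(1+o(1))\big(2^{k'}P(r)+2c\nu\big)+o(F_N(r))\\&\le\big(2^{k'}+10c+o(1)\big)F_N(r).\end{aligned}$$
This is at most $2^kF_N(r)$ when $c$ is small enough. ∎

### 5.3. Consequences.

We need two known results. The first is stated for directed graphs in its source; we apply it to the complete bidirected graph and forget the orientations.

**FACT 5.4** (see [WRI26, Lemma 3.1]). *Given a complete graph on $m$ vertices with integer costs, and an integer $3\le p\le m$, one can list spanning subgraphs in time $2^{O(m\log p/p)}$ such that one of them contains a minimum-cost Hamiltonian cycle. Each has $O(mp)$ edges and maximum degree $O(p^2)$.*

The second combines quasi-linear PCPs [BS08, Din07] with the linear-size gap-preserving reductions of [PY91, PY93].

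**FACT 5.5.** *There are $\varepsilon_0>0$ and a polynomial-time reduction from 3SAT with $s$ clauses to $(1,2)$-metrics on $s(\log s)^{O(1)}$ points, such that the length of any $(1+\varepsilon_0)$-approximate tour decides satisfiability.*

*Proof of Theorem* 1.3. Apply Theorem 4.1 to the given metric. It suffices to treat each resulting instance with the additive error allowed in (B2). Consider one such instance, and let $m$ now denote its size. If $m$ is bounded, we solve it exactly.

Otherwise, scale it to have diameter $W=\lceil1/\xi\rceil$, and round all distances up to integers. This raises the optimum by at most $m\le\xi mW$. Apply Fact 5.4 with $p=\lceil\log^{\kappa+1}m\rceil$, which takes time $2^{O(m/\log^\kappa m)}$. Number the vertices $1,\dots,m$. To each listed subgraph add the binary tree with edges $\{v,\lfloor v/2\rfloor\}$ for $v\ge2$, at their rounded lengths. Let $M_0$ be the resulting shortest-path metric. Every $M_0$ dominates the rounded metric, and one of them has the same optimum.

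Each $M_0$ is $W$-shallow. Its distances are at least 1, and the tree gives $\mathsf{OPT}(M_0)\le2Wm$. For $y=\lfloor x/(2W)\rfloor$, every vertex is within distance $x/2$ of one of the first $\lceil m/2^y\rceil$ vertices. So an $x$-packing with at least two points has at most $2m/2^y\le4m\,2^{-x/(2W)}$ points.

Fix $\theta\in(\kappa/k,1)$. The degrees are polylogarithmic, so a ball of radius $(\log m)^\theta$ has $2^{O((\log m)^\theta\log\log m)}\le\sqrt m$ points. Hence case (C3) of Theorem 5.1 applies.

Run the assumed algorithm on each metric that it produces, with repetition to make failure unlikely, and keep the best resulting tour. This tour satisfies the hypothesis of (B2) with $\alpha(1+3\delta)$ in place of $\alpha$. Choosing $\delta$ small and rescaling $\varepsilon$ completes the proof. ∎

*Proof of Corollary* 1.4. Statement 1 implies statement 2 by Theorem 1.3. Statement 2 with $c\ge k$ implies statement 1 by Theorem 1.2, because $m/\log^km=O(\log n)$ for $m=O(\log n(\log\log n)^k)$. Statement 2 implies statement 3 by Fact 5.5.

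Finally, assume statement 3. Round the distances up to multiples of $\varepsilon\,\mathsf{MST}/m$. This changes the optimum by a factor of at most $1+\varepsilon$ and gives integer costs with $O(\log m)$ bits. Apply Fact 5.4 with $p=\lceil\log^{c+1}m\rceil$.

For each listed subgraph, build a circuit whose input is a set of directed edges and a label in $\mathbb Z_m$ for each vertex. The circuit checks that all indegrees and outdegrees are 1, that the label increases by 1 along each chosen edge, and that the total cost is below a given bound. The first two conditions say that the edges form one Hamiltonian cycle. The circuit translates into a 3SAT formula with $O(m\log^{c+2}m)$ clauses.

Statement 3 with exponent $2c+2$ decides this formula in time $2^{O(m/\log^cm)}$. Binary search and self-reduction then find an optimal tour of the rounded instance. This proves statement 2. ∎

*Proof of Theorem* 1.5. Let $\varepsilon_1=\varepsilon_0/2$, and choose $\delta$ with $(1+\varepsilon_1)(1+3\delta)\le1+\varepsilon_0$. Apply Theorem 5.1 to the metrics of Fact 5.5. Case (C1) is a polynomial-time reduction and proves the first part.

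In case (C2) we have $\log|M|=O(m^{q-1})$. An algorithm as in the second part would therefore decide 3SAT in time $2^{O(m^{(q-1)\max\{b,1\}})}$, where $m=s(\log s)^{O(1)}$. Since $(q-1)\max\{b,1\}<1$, this contradicts SH. ∎

## 6. Summary and conclusions.

A bound on the dimension of order $q>1$ reduces TSP, up to a factor $1+\varepsilon$, to instances with about $(\log n)^{1/(q-1)}$ points. For $q>2$ this gives a randomized PTAS. For $1<q<2$ it gives a quasi-polynomial scheme, whose exponent is optimal under SH when $k>\log3$. Correlation dimension lies at the boundary. There the running time is $n^{O((\log\log n)^k)}$, and a PTAS for all $k$ is equivalent to saving every polylogarithmic factor in the exponent for 3SAT.

Several questions remain. Our dependence on $\varepsilon$ is very large, and it is not explicit in Theorem 1.2; can the small instances have size polynomial in $1/\varepsilon$? Our lower bounds need $k>\log3$ because they contain a long line, and we do not know what happens for smaller $k$. Finally, the peeling theorem holds in every metric, and it would be interesting to know which other network design problems admit such a decomposition.
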